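# ON THE INFORMATION AND THE RANDOMIZATION REQUIRED FOR SOLUTIONS OF ZERO-SUM GAMES ON A GIVEN DIAGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The question considered is what a player in a finite two-person zero-sum game must observe and recall, and how he must randomize, when only the dependence structure of the game is known.

This structure is given by a directed acyclic graph, or diagram. Neither player need have perfect recall, and the payoff may be a sum of several terms. The alternatives at a move may have random outcomes, and only outcomes are observed.

Three rules, which run in polynomial time, select certain information arcs and link certain pairs of moves. It is proved that an information collection scheme carries, in every game on the diagram,

(i) a mixed strategy solution if and only if it contains the player's selected arcs;

(ii) a behavior strategy solution if and only if, in addition, none of his moves is linked both to a move of his own and to a move of his opponent; and

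(iii) a pure strategy solution if and only if, in addition, none of his moves is linked to a move of his opponent.

If every alternative is required to determine its outcome, the conditions remain sufficient but need not be necessary.

## CHAPTER 1. INTRODUCTION

### 1.1 General Problem

In reference 1, Utgoff and Kashyap let a decision maker, the protagonist, choose how much of the available information he will gather and recall. They compare pure, mixed and behavior strategies, and seek a simple scheme on which a behavior strategy comes close to guaranteeing the value. They search numerically, one game and one scheme at a time.

We consider the structural form of their problem. We are told which moves can affect which others, but we are given no probabilities or payoffs. We wish to find every scheme, and every type of strategy, that is certain to lose nothing.

### 1.2 Earlier Results

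Kuhn [2] identified perfect recall as the condition for the equivalence of behavior and mixed strategies. Dalkey [3] described the information patterns which always admit pure equilibria. Both allow the payoff to depend on the whole play.

For diagrams with one decision maker, Lauritzen and Nilsson [4] give a procedure for deleting observations. Van Merwijk, Carey and Everitt [5] prove it complete for observations of nature when the diagram is soluble, that is, when recall is sufficient for backward induction. Mahajan and Tatikonda [6] and Lee and Bareinboim [7] obtain further deletions without solubility. Carey, Lee and Evans [8] prove some of the conditions of reference 7 necessary, and leave completeness open.

For several players, Koller and Milch [9] decompose a game according to which decision rules depend on which others. Milch and Koller [10] give sufficient conditions for ignoring information.

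We know of no published necessary and sufficient conditions for two opposed players on an arbitrary diagram. This case has a difficulty of its own. A player without recall may have to coordinate several moves by a secret lottery. An observation which the diagram separates from the payoff can then be valuable to his opponent, because it reveals the lottery. Information and randomization must therefore be determined together.

### 1.3 Organization of the Argument

(1) Chapters 2 and 3 give the model, the rules and the main theorem.

(2) Chapter 4 constructs solutions when the conditions hold.

(3) Chapter 5 constructs games without solutions when they fail.

(4) Chapter 6 gives examples. The lemmas are proved in the Appendix.

### 1.4 Contributions

For games whose alternatives may have random outcomes, we obtain:

(i) complete polynomial-time criteria for mixed, behavior and pure solutions on every scheme in every diagram;

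(ii) a saddle point in which only linked moves need share a lottery; and

(iii) for a protagonist with perfect recall, a unique smallest scheme on which a behavior strategy solution always exists.

## CHAPTER 2. DIAGRAMS, GAMES AND STRATEGIES

### 2.1 Descriptions of Games

**Definition 1:** A *diagram* $G$ is a finite directed acyclic graph. Each node is a move of nature, a move of the protagonist, a move of the antagonist, or a payoff node. Payoff nodes have no children. An arc ending at a player's move is an *information arc*.

We write $C^p$ and $C^a$ for the information arcs of the two players, and $C_X$ for the parents of a player's move $X$. For any set $F$ of information arcs, $F_X$ is the set of nodes $Z$ with $Z\to X$ in $F$. "Earlier" and "later" refer to a fixed topological order.

**Definition 2:** A *game on $G$* specifies:

(i) a finite set of outcomes for each move;

(ii) for each move of nature, the distribution of its outcome given the outcomes of its parents;

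(iii) for each player's move, a finite nonempty list of *alternatives*, each a distribution on the outcomes of that move; and

(iv) for each payoff node, a real function of the outcomes of its parents.

The antagonist pays the protagonist the sum of these functions.

Thus the treatment prescribed may differ from the treatment received, and only the latter is on record. *Exact execution* is the special case in which each alternative determines its outcome.

### 2.2 Strategies and Solutions

An *information collection scheme* is a set $R\subseteq C^p$. A *pure strategy* on $R$ chooses an alternative at each protagonist's move $X$ as a function of the outcomes of $R_X$. A *behavior strategy* randomizes these choices independently from move to move. A *mixed strategy* is a distribution on pure strategies. The antagonist always uses $C^a$.

**Definition 3:** Let $v$ be the value of the game in mixed strategies on $C^p$ and $C^a$. A strategy of the protagonist is a *solution* if it obtains at least $v$ against every strategy of the antagonist. A scheme *always carries* a solution of a given type if every game on $G$ has a solution of that type on that scheme.

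## CHAPTER 3. THE CLOSURE OF A DIAGRAM

### 3.1 Frames and Regions

**Definition 4:** A *frame* $(F,L)$ consists of a set $F$ of information arcs and a set $L$ of unordered pairs of players' moves, called *links*. A player's *clusters* are the connected components of his moves under the links between his own moves.

We form the graph $G(F,L)$ as follows. Delete the information arcs outside $F$. Then, for each cluster of two or more moves, add a new root with an arc to each member. This root is the cluster's *seed*. It represents a lottery shared by the members.

In $G(F,L)$, the *family* $[V]$ consists of $V$ and its parents. For a payoff node $U$, the set $S(U)$ consists of $U$ and its ancestors. If $X\in S(U)$, we call $U$ a payoff node *of* $X$.

**Definition 5:** Let $X\in S(U)$ be a player's move. Call $X$, the nodes of $C_X$, and the seeds of the owner of $X$ *blocked*. The *region* $K(X,U)$ is the smallest set such that:

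(i) it contains $U$; and

(ii) if it meets $[V]$, where $V\in S(U)$, then it contains every unblocked member of $[V]$.

Informally, the region consists of what matters to $U$ and is unknown at $X$.

### 3.2 The Rules

Start with the empty frame. Apply the following rules, for any player's move $X$ and any payoff node $U$ of $X$, until nothing more can be added.

**Rule 1:** Add $Z\to X$ to $F$ if $Z\in C_X$ and, for some $V\in S(U)$, the family $[V]$ contains $Z$ and meets $K(X,U)$.

**Rule 2:** Add $Z\to X$ to $F$ if $Z\in C_X$ and some directed path from $K(X,U)$ to $Z$ meets $C_X$ only at $Z$. The path may use the arcs of $G(F,L)$ and all information arcs of the owner of $X$.

**Rule 3:** Link $X$ with another player-controlled move $Y\in S(U)$, of either player, if $[Y]$ meets $K(X,U)$ and $[X]$ meets $K(Y,U)$.

The resulting frame is the *closure* of $G$.

**Property 1:** The closure does not depend on the order of application, and it can be computed in polynomial time.

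*Proof:* Enlarging a frame enlarges the sets $S(U)$, the families and the regions, when the seeds of merged clusters are identified. Hence the condition of a rule, once true, stays true. There are at most quadratically many additions, and each is found by graph searches. ∎

### 3.3 Necessary and Sufficient Conditions for Solutions

**Theorem 1:** Let $G$ be any diagram, with games as in Definition 2. Let $(F,L)$ be its closure, and let $R\subseteq C^p$.

(i) $R$ always carries a mixed solution if and only if $F\cap C^p\subseteq R$.

(ii) $R$ always carries a behavior solution if and only if $F\cap C^p\subseteq R$ and no protagonist's move is linked both to a protagonist's move and to an antagonist's move.

(iii) $R$ always carries a pure solution if and only if $F\cap C^p\subseteq R$ and no protagonist's move is linked to an antagonist's move.

The protagonist has *perfect recall* if $C_X\cup\{X\}\subseteq C_Y$ whenever $X$ and $Y$ are his moves and $X$ is the earlier.

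**Corollary 1:** If the protagonist has perfect recall, then the schemes which always carry a behavior solution are exactly those containing $F\cap C^p$.

*Proof:* For such $X$ and $Y$, all of $[X]$ is blocked at $Y$. Thus Rule 3 never links two of his moves. ∎

## CHAPTER 4. CONSTRUCTION OF SOLUTIONS

### 4.1 Preliminaries

In this chapter $(F,L)$ is the closure. In this section, the seeds of the owner of $X$ are disregarded.

Let $A_X$ be the set of proper ancestors of $X$ in $G(F,L)$. Let $P_X$ consist of the members of $A_X$ which lie neither in $F_X$ nor in any region of $X$.

**Property 2:** Let $X$ be a player's move, and let $X,V\in S(U)$.

(a) If $[V]$ meets $K(X,U)$, then $[V]\subseteq K(X,U)\cup F_X\cup\{X\}$.

(b) If $V\notin A_X\cup\{X\}$, then $V\in K(X,U)$.

(c) If $[V]$ meets $P_X$, then $V\in A_X$ and $[V]\subseteq P_X\cup F_X$.

*Proof:* Statement (a) follows from Rule 1. For (b), a directed path from $V$ to $U$ avoids $F_X\cup\{X\}$, and we apply (a) backwards along it. In (c), clearly $V\ne X$, and $[V]$ misses $K(X,U)$ by (a). Thus $V\in A_X$ by (b). Hence $V\in S(U')$ for every payoff node $U'$ of $X$, and by (a) its family misses every region of $X$. ∎

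### 4.2 The Game Among Clusters

A *product strategy* lets each of a player's clusters independently draw a pure strategy on $F$ for its own moves.

**Lemma 1:** Against a product strategy, the other player has a pure strategy on $F$ which is a best reply among all his strategies.

We say that $X$ *depends on* another player-controlled move $Y$ if $[Y]$ meets $K(X,U)$ for some common payoff node $U$. One set of moves depends on another if a member of the first depends on a member of the second. This adapts the relevance relation of reference 9. A *component* is a connected component of the players' moves under all links.

**Lemma 2:** Dependence between distinct components has no cycles. Neither has dependence between distinct clusters of one player.

Call a game *positive* if all of nature's distributions and all alternatives have full support.

**Lemma 3:** In a positive game, suppose that cluster $\mathcal C$ does not depend on another cluster $\mathcal D$. Then the set of best pure replies of $\mathcal C$ on $F$, against independent mixed strategies of the other clusters on $F$, is unaffected by the strategy of $\mathcal D$.

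**Theorem 2:** Every game on $G$ has a saddle point in product strategies, in which every cluster having no link to the opponent plays purely.

*Proof:* Suppose first that the game is positive. We treat clusters as separate players, much as reference 1 treats its entities.

Order the components so that each follows those on which it depends. For each in turn, choose a Nash equilibrium [11] among its clusters, holding all other strategies fixed. If the component is a single cluster, choose a pure best reply. By Lemma 3, subsequent choices do not disturb these best replies.

Fix one player's resulting product strategy, and take the other's best reply from Lemma 1. Replace its cluster strategies by the chosen ones, treating each cluster after those of the same player on which it depends. By Lemma 3, each replacement is a best reply in the current profile, so his return does not fall. His chosen product strategy is therefore a best reply among all his strategies. This holds for both players.

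For a general game, mix every distribution with the uniform distribution, with weight tending to zero. The profiles of the stated form make up a compact set, and a limit of saddle points is a saddle point. ∎

Theorem 2 gives the three "if" statements of Theorem 1. Under the condition in (ii), every cluster of the protagonist which randomizes is a single move. Under the condition in (iii), none randomizes.

## CHAPTER 5. CONSTRUCTION OF GAMES WITHOUT SOLUTIONS

### 5.1 Frame Games

We first construct a counterexample in a wider class of games, and then remove the extra freedom one step at a time. An alternative may now be a tuple, whose coordinates we call *entries*.

**Definition 6:** An *$(F,L)$-game* is a game on $G$ with two additional features.

(i) The distribution of the outcome of a player's move $X$ may depend on the outcomes of $F_X$ as well as on the chosen alternative. This is allowed whether or not the player observes those outcomes.

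(ii) There may be finitely many *fines*. A fine concerns two linked moves of one player, and one entry at each. He pays it to his opponent if these entries differ.

A pure strategy is *faithful* if, for each of the player's fines, it makes the two entries the same constant. A mixture of such strategies is also called faithful.

Fix a scheme $R$ and a type of strategy.

**Definition 7:** A *witness* for $(F,L)$ is an $(F,L)$-game with numbers $\alpha>\beta$ such that:

(i) some faithful mixed strategy on $C^p$ guarantees the protagonist $\alpha$; and

(ii) each strategy of the given type on $R$ is held to at most $\beta$ by some faithful strategy of the antagonist.

### 5.2 Removal of the Frame

**Lemma 4:** If the condition of Theorem 1 fails for $R$ and the given type, then the closure has a witness.

**Lemma 5:** Suppose that one application of a rule turns $(F,L)$ into a frame having a witness. Then $(F,L)$ has a witness.

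Applying Lemma 5 backwards along the construction of the closure, we obtain a witness for the empty frame. This is an ordinary game on $G$. Its value is at least $\alpha$, while no strategy of the given type on $R$ guarantees more than $\beta$. This completes the proof of Theorem 1.

## CHAPTER 6. EXAMPLES

### 6.1 Two Classical Games

Suppose that at stage $t$ both players see a state $s_t$ and all earlier stages, and make moves $X_t$ and $Y_t$. Let the next state and the stage payoff have parents $s_t,X_t,Y_t$. The closure keeps only the arcs $s_t\to X_t$ and $s_t\to Y_t$, and links $X_t$ with $Y_t$. This recovers the familiar sufficiency of Markov behavior strategies.

Suppose instead that one fixed state is seen only by the protagonist, and that past moves are public. The closure keeps the arcs from the state and from his past moves. It discards every information arc leaving an antagonist's move, as is also familiar.

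### 6.2 A Secret Lottery

Let the antagonist make two moves $Y_1,Y_2$ without observations. Nature makes a move $B$ with parent $Y_1$. The protagonist sees $Y_1$ and $B$ and makes a move $X$. The payoff has parents $B,Y_2,X$.

The diagram separates $Y_1$ from the payoff once $B$ and $X$ are given. However, Rule 3 links $Y_1$ with $Y_2$. Their seed enters the region of $X$, and Rule 1 then selects $Y_1\to X$.

If we add the arc $B\to Y_2$, this link is never formed and $Y_1\to X$ is not selected. Thus informing the antagonist can make an observation useless to the protagonist.

### 6.3 A Medical Decision Process

Consider the doctor-devil game of reference 1 with a fixed time of operation. The condition $c_t$ has as parents a move of the devil, the previous condition and the previous treatment. Each diagnosis has as parents the current condition and treatment. The payoff depends on the final condition and treatment.

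Every condition lies in the region of every treatment. Rule 1 therefore selects all past treatments, and Rule 2 selects all past diagnoses. No omission from the doctor's record is safe for all numerical data.

### 6.4 Summary and Conclusions

Theorem 1 determines every saving of information or randomization which the diagram alone can justify. It has two limits.

(i) A particular game may permit further savings.

(ii) The games of Chapter 5 use random outcomes. Under exact execution the conditions are sufficient but not always necessary, since a solitary player can recompute a deterministic first move without observing it. The question of reference 8 concerns exact execution and is not settled here.

## LIST OF REFERENCES

1. Utgoff, V. A., and Kashyap, R. L., "On Behavior Strategy Solutions in Finite Extended Decision Processes," TR-EE 70-24, Purdue University, 1970.
2. Kuhn, H. W., "Extensive Games and the Problem of Information," Annals of Mathematics Studies, No. 28, 1953.
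3. Dalkey, N., "Equivalence of Information Patterns and Essentially Determinate Games," Annals of Mathematics Studies, No. 28, 1953.
4. Lauritzen, S. L., and Nilsson, D., "Representing and Solving Decision Problems with Limited Information," Management Science, Vol. 47, 2001.
5. van Merwijk, C., Carey, R., and Everitt, T., "A Complete Criterion for Value of Information in Soluble Influence Diagrams," AAAI, 2022.
6. Mahajan, A., and Tatikonda, S., "An Algorithmic Approach to Identify Irrelevant Information in Sequential Teams," Automatica, Vol. 61, 2015.
7. Lee, S., and Bareinboim, E., "Characterizing Optimal Mixed Policies: Where to Intervene and What to Observe," NeurIPS, 2020.
8. Carey, R., Lee, S., and Evans, R. J., "Toward a Complete Criterion for Value of Information in Insoluble Decision Problems," arXiv:2407.09883, 2024.
9. Koller, D., and Milch, B., "Multi-Agent Influence Diagrams for Representing and Solving Games," Games and Economic Behavior, Vol. 45, 2003.
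10. Milch, B., and Koller, D., "Ignorable Information in Multi-Agent Scenarios," MIT-CSAIL-TR-2008-029, 2008.
11. Nash, J., "Non-Cooperative Games," Annals of Mathematics, Vol. 54, 1951.

## APPENDIX. PROOFS

### 1. Proof of Lemma 1 (Section 4.2)

Let the protagonist be the replying player, and disregard his seeds. Regard the antagonist's seeds and moves as moves of nature, with their parents in $G(F,L)$. Let $G^+$ be this graph with all of $C^p$ restored, and let $\pi$ be a pure best reply on $C^p$. Under $\pi$, each outcome is a function of its parents in $G^+$ and an independent noise variable.

**Step 1: Each move $X$ need read only $F_X\cup P_X$.**

Make the moves without payoff nodes constant. For any other move $X$ of the protagonist, call $W\ne X$ *consulted* if $G^+$ has a directed path from $W$ to $X$ with no interior node in $A_X$.

A consulted node lies in no region of $X$. Otherwise the first node of $C_X$ on its path would be interior, and would belong to $F_X\subseteq A_X$ by Rule 2. By Property 2(b), for every payoff node $U$ of $X$, a consulted node lies in $S(U)$ exactly when it lies in $A_X$. It then lies in $F_X\cup P_X$.

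Let the protagonist draw at the outset an independent copy of all the noise. At $X$ he assigns outcomes to the consulted nodes in topological order. He uses actual outcomes for those in $A_X$, and computes the others from their parents and the copied noise. He then applies $\pi_X$.

Fix $U$, and run $\pi$ with the actual noise on $S(U)$ and the copied noise elsewhere. By induction along the order, this produces the same outcomes on $S(U)$ as the new strategy. Every expected payoff is therefore preserved. Fixing a best value of the copied noise gives a pure best reply in which each $X$ reads only $F_X\cup P_X$. We allow this reading temporarily, even if it is not permitted by $C^p$.

**Step 2: The reading of $P_X$ can be removed.**

The device of fixing a commonly observed variable at its best value is that of references 6 and 7.

Let $X$ be the earliest move which still reads part of $P_X$. Join two nodes of $P_X$ if they lie in one family $[V]$ with $V\in A_X$. Let $Q$ be a connected class of which $X$ reads some node. Put
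$$I=\{V\in A_X:[V]\cap Q\neq\emptyset\},\qquad B=\bigcup_{V\in I}[V]\setminus Q .$$
By Property 2(c), $B\subseteq F_X$.

Call $U$ *good* if $I$ is exactly the set of nodes of $S(U)$ whose families meet $Q$. Every payoff node of $X$ is good. Let $T$ be the set of protagonist's moves $D$, not earlier than $X$, which have a good payoff node and satisfy $P_D\cap Q\ne\emptyset$.

Let $D\in T$. Its family misses $Q$, since all members of $I$ precede $X$. Applying Property 2(c) at $D$ along the families which connect $Q$, we obtain
$$Q\subseteq P_D,\qquad B\subseteq P_D\cup F_D .$$
By the same property, for each payoff node $U$ of $D$, the nodes of $S(U)$ whose families meet $Q$ all lie in $A_D$. They are thus the same for each such $U$, so every payoff node of $D$ is good.

Let $q$ and $b$ be the outcomes on $Q$ and $B$. The product of the conditional probabilities of the nodes in $I$ is a function $f(q,b)\ge0$, because moves earlier than $X$ read only their parents in $F$. For good $U$, the remaining factors involve $q$ only through the rules of $T$. Summing out all other variables, the total expected payoff at good nodes becomes
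$$\sum_{q,b}f(q,b)\,g(q,b).$$

Choose $q(b)$ maximizing $g(\cdot,b)$, and let every move of $T$ use $q(b)$ in place of $q$. This total does not fall, and the other payoffs are unchanged. Now $X$ reads one class fewer, and no earlier rule has changed. Repetition finishes the proof. ∎

### 2. Proof of Lemma 2 (Section 4.2)

Write $Y\prec X$ if the two moves share a payoff node and $X$ does not depend on $Y$. By Property 2(b), $Y$ is then an ancestor of $X$.

Linked moves depend on each other. Conversely, suppose that $X$ and $Y$ depend on each other, with $Y$ the earlier. Take $U$ such that $[Y]$ meets $K(X,U)$. Then $X\in K(Y,U)$ by Property 2(b), so the moves are linked. Hence two moves with a common payoff node are either linked or related by $\prec$, and not both.

We shall prove the implication
$$W\prec X\prec Y\ \Longrightarrow\ W\prec Y. \tag{A1}$$
Whenever (A1) holds for the pair $X\prec Y$, we also have
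$$Y'\text{ linked to }Y\text{ but not to }X\ \Longrightarrow\ X\prec Y'. \tag{A2}$$
Indeed, $X$ is an ancestor of $Y$ and so shares a payoff node with $Y'$, while $Y'\prec X$ would give $Y'\prec Y$.

Suppose first that $X\prec Y$ have the same owner. For a payoff node $U$ of $Y$, the region $K(Y,U)$ misses $[X]$. Following its construction and using Property 2(a), we get $K(Y,U)\subseteq K(X,U)$. This proves (A1) in this case.

Now define $\bar K(X,U)$ as in Definition 5, but with only $[X]$ blocked. We claim that the family of a node other than a seed meets $\bar K(X,U)$ only if it meets $K(X,U)$.

By Property 2(a), the only new nodes directly reachable from $K(X,U)$ are seeds of other clusters of the same owner. If such a seed is reached, $X$ depends on a member $D$ of its cluster, so $X\prec D$. By (A2), $X$ is an ancestor of every member. The members in $S(U)$ therefore already lie in $K(X,U)$, and the seed leads no further. This proves the claim.

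For arbitrary owners, $X\prec Y$ now implies that $\bar K(Y,U)$ misses $[X]$. Hence $\bar K(Y,U)\subseteq\bar K(X,U)$, which proves (A1) in general.

Finally, suppose that a move $X$ depends on another component, or on another cluster of its owner. By (A2), $X$ is an ancestor of every member of that set. A cycle of dependence would thus give a directed cycle in $G$. ∎

### 3. Proof of Lemma 3 (Section 4.2)

By linearity it suffices to let $\mathcal D$ play purely and to change the rule at one move $Y\in\mathcal D$. If $Y$ shares no payoff node with $\mathcal C$, there is nothing to prove. Otherwise $Y\prec X$ for some $X\in\mathcal C$. Then $Y$ shares a payoff node with each move linked to $X$, and by induction $Y\prec X$ for all $X\in\mathcal C$.

Take $X\in\mathcal C$ and a payoff node $U$ of $X$. Build a set $I_X\subseteq S(U)$ as follows. Start with $Y$, and add $V$ whenever $[V]$ shares a node outside $[X]$ with the family of a node already present. All these families miss $\bar K(X,U)$. Hence $I_X$ consists of proper ancestors of $X$ and does not depend on $U$. Let $Q_X$ be the union of these families, less $[X]$.

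Suppose that $X'\in\mathcal C$ is linked to $X$. Then $[X']$ meets a region of $X$, so it misses $Q_X$. Consequently $I_X\subseteq I_{X'}$ and $Q_X\subseteq Q_{X'}$. By symmetry and connectedness, these are the same sets $I$ and $Q$ throughout $\mathcal C$. In particular, $I$ contains no member of $\mathcal C$. The set $B=\bigcup_{V\in I}[V]\setminus Q$ therefore lies in $F_X$ for every $X\in\mathcal C$.

Sum the product of the conditional probabilities of $I$ over the outcomes on $Q$. The result $f(b)$ is strictly positive, since the game is positive. The part of the return which $\mathcal C$ can affect is $\sum_b f(b)g(b)$. The rule at $Y$ enters only $f$, and $g(b)$ involves the strategy of $\mathcal C$ only through its restriction to $B=b$.

These restrictions can be chosen separately. Hence a reply is best exactly when it optimizes every $g(b)$, whatever the rule at $Y$. ∎

### 4. Key Lines

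Both remaining proofs use one construction in an $(F,L)$-game. Coordinates of outcomes will be called *registers*. To *send* a register to $U$ is to copy it along a directed path of $G(F,L)$, as Definition 6(i) permits. A payoff node may use random draws, since we can average over them.

Let $W_0\in K(X,U)$, and let $\mu$ be a distribution of full support on a finite cyclic group of *keys*. A *key line* for $(X,U)$ is built as follows.

(i) Choose distinct nodes $W_0,\dots,W_m=U$ of the region, and nodes $H_i\in S(U)$ with $W_{i-1},W_i\in[H_i]$.

(ii) Each $W_i$ which is not a seed draws an independent register $\rho_i$ from $\mu$.

(iii) A seed $W_i$ belongs to the opponent of the owner of $X$. Each member of its cluster gets a new key-valued entry, which it uses as $\rho_i$. These entries are subject to a fine on every link within the cluster.

(iv) Each $H_i$ sends the difference $\rho_i-\rho_{i-1}$ to $U$. Subtracting the differences from $\rho_m$, the node $U$ obtains a key $\kappa$.

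If the entries in (iii) agree within each cluster, then $\kappa=\rho_0$. The move $X$ may see differences, but it sees no $\rho_i$. Passing a secret along a path in this way is the method of references 5 and 7. Here the opponent's lotteries may serve as parts of the path.

### 5. Proof of Lemma 4 (Section 5.2)

**A missing arc.** Suppose that $Z\to X$ lies in $F\cap C^p$ but not in $R$. Let the outcome of $Z$ be a fair bit, and let $X$ choose a bit. The outcome of $X$ records whether the two agree, and is sent to a payoff node which pays 1 for agreement. Everything else is trivial. We may take $\alpha=1$ and $\beta=1/2$, for any type of strategy.

**Pure strategies.** Let $E$ and $Y$ be linked moves of different players, with $E$ the earlier. Choose $U$ and $W_0\in[E]\cap K(Y,U)$. Take a key line for $(Y,U)$ with uniform keys in $\{0,1,2\}$, and put $H_0=E$.

No $H_i$ equals $Y$. At the first $H_i$ later than $Y$, replace $W_i,\dots,W_m$ by a direct continuation along a directed path from $H_i$ to $U$. This path lies in the region by Property 2(b). Every seed $W_l$ on the line now has a child $H_l$ earlier than $Y$.

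Give each of $E$ and $Y$ an entry in $\{1,2\}$. The following registers are sent to $U$.

(i) $E$ sends 0 if its entry equals $\rho_0$, and 1 otherwise.

(ii) $Y$ sends its entry.

(iii) Each player's move among $E,Y,H_1,\dots,H_m$ is independently *spoiled* with probability $1/2$. Its outcome is then computed from a fixed alternative. It sends a flag, which is 0 unless it is spoiled.

For $k=1,2$, let $N_k$ be the event that no move is spoiled and all randomly drawn $\rho_i$ equal $k$. Both events have the same probability $c>0$, whatever the strategies. Put
$$M=\begin{pmatrix}3&-1\\-1&1\end{pmatrix}.$$
The owner of $E$ receives $M_{ky}/c$ if $\kappa=k$, $Y$ has sent $y$, and all differences, all flags and the register (i) are 0. Otherwise he receives nothing. Set every fine equal to $\Lambda\ge4/c$.

Fix pure strategies, and let $y$ be the choice of $Y$ on seeing only zeros. Put $x_k=1$ if, on $N_k$, the entry of $E$ is $k$ and each seed's child $H_l$ uses $\rho_l=k$. Otherwise put $x_k=0$. These choices precede $Y$, so $x_k$ does not depend on $y$.

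When the entries agree, the payoff for $k$ is made exactly when $N_k$ occurs and $x_k=1$. When they disagree, the owner of $E$ nets at most $-1/c$. His expected return is therefore at most
$$x_1M_{1y}+x_2M_{2y}. \tag{A3}$$
By setting all his entries to $k$, which is faithful, he obtains exactly $M_{ky}$.

If the protagonist owns $E$, mixing these two strategies with weights $(1/3,2/3)$ guarantees $\alpha=1/3$. By (A3), a suitable constant $y$ holds any pure strategy to 0.

If he owns $Y$, mixing $y$ with weights $(1/4,3/4)$ guarantees $\alpha=-1/2$, by (A3). A suitable constant $k$ holds any pure strategy to $-1$.

**Behavior strategies.** Suppose that the protagonist's member of $\{E,Y\}$ is also linked to another of his moves. Give that move an entry in $\{1,2\}$, and impose the fine $\Lambda$ on disagreement across this link. The preceding guarantee and the bound for pure strategies persist. Choose $\beta$ strictly between them.

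Suppose that, for arbitrarily large $\Lambda$, some behavior strategy obtains more than $\beta$ against both constant replies. By compactness, a limit strategy obtains at least $\beta$ against both and pays no fine.

Every entry of the protagonist belongs to a set of at least two entries which must agree. Thus, after any history of positive probability, only the earliest entry in such a set could be randomized. But with positive probability that choice affects no outcome, either because its move is spoiled or because the entry is unused. A later entry would then be independent of it, and would disagree with positive probability.

The limit strategy therefore never randomizes on histories reached against the two replies. This contradicts the bound for pure strategies. Hence a large $\Lambda$ gives a witness. ∎

### 6. Proof of Lemma 5 (Section 5.2)

A link between opposing moves does not change the class of frame games. We need only treat a new arc $Z\to X$, or a new link between moves $Y$ and $X$ of one player, with $Y$ the earlier. Call the owner of $X$ the *reporter*, and the other player the *inspector*. Regions and paths refer to $(F,L)$, and $U$ is the payoff node used by the rule.

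#### 6.1 Extensions

We shall append registers and entries to a witness. Each new register has a distinguished value 0. The *projection* of a strategy in the new game is obtained by supplying 0 for all new registers and discarding all new entries. Projection preserves scheme and type, and commutes with mixing.

The new game is a witness if the following holds for some $\eta<(\alpha-\beta)/2$.

**(E)** Each faithful strategy of either player has a faithful extension with this property: against any opposing strategy, it earns its owner at least what the original earned against the projection, less $\eta$.

It suffices to check (E) against pure opposing strategies. Before each extension we make two preparations, which preserve the existence of a witness.

(i) We scale the game so that the absolute values of all payoffs and fines sum to at most $1/2$ on every play.

(ii) We introduce *trembles*. With a sufficiently small positive probability, the old outcome of each player's move is computed from a uniformly random alternative. Fines still concern the chosen alternatives.

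#### 6.2 Enforcing a Truthful Report

Testing a report against a hidden table is an idea of reference 5. Here the test must be rare, so that it supplies almost no usable randomness. It must also work when the reporter sees the table at an earlier move.

For a new arc, let $z$ be the outcome of $Z$. Give $X$ a new entry $\hat z$, and let its outcome use $\hat z$ in place of $z$. For a new link, let $z$ and $\hat z$ be the tuples of entries at $Y$ and $X$ which are compared by the fines on that link, and delete those fines. In either case number the possible values $1,\dots,s$.

Let $J=\{0,\dots,s\}$. The nonzero keys are the surjections from $J$ onto $\{1,\dots,s\}$. The key 0 is the partial map which fixes $1,\dots,s$ and is undefined at 0. Identify the keys with a cyclic group, and take $\mu(0)=1-\epsilon$.

Choose a *reader* $H$ and the start $W_0$ of a key line as follows.

(i) For Rule 1, $H=V$ and $W_0\in[V]\cap K(X,U)$.

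(ii) For Rule 3, $H=Y$ and $W_0\in[Y]\cap K(X,U)$.

(iii) For Rule 2, take a shortest path allowed by the rule. Let $W_0$ be its first node and let $H=Z$. The interior nodes copy $\rho_0$, and $Z$ reads it without displaying it. A reporter's move whose incoming arc on this path is outside $F$ is called a *relay*. For now, the outcome of a relay may read the key across that arc. Section 6.3 removes this exception.

The reader has access to $z$ and $\rho_0$, and displays a register $j\in J$. If $\rho_0\ne0$, then $j$ is uniform on $\rho_0^{-1}(z)$. If $\rho_0=0$, then $j=z$ with probability $\epsilon$, and $j=0$ otherwise.

For Rules 1 and 3, $j$ is sent to $U$, and we put $\hat j=j$. For Rule 2, $\hat j$ is a further entry at $X$. With probability $\epsilon$ an *audit* sends the report of $X$ to $U$; otherwise this register is 0. We add the following payments.

(a) The reporter pays a penalty $\Lambda$ if he is audited, $\kappa(\hat j)$ is defined, and $\kappa(\hat j)\ne\hat z$.

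(b) The inspector pays 1 if $\kappa$ or any difference is nonzero.

(c) Each fine on the key line is $\Lambda+1$.

*The reporter's extension.* He keeps his old choices and reports truthfully. For a link, faithfulness already gives $\hat z=z$.

Compare the new and old plays using the same old noise. If the inspector's new entries disagree, (c) covers any loss. If they agree, there is no penalty, and (b) covers any loss unless every $\rho_i$ is 0. In that last case the plays coincide unless $j\ne0$ or there is an audit. His loss is thus at most $2\epsilon$.

*The inspector's extension.* He keeps his old choices, and at the outset draws the common entry for each seed independently from $\mu$.

Fix his old pure strategy and a pure strategy of the reporter, and suppose that the penalty has probability zero. Fix any possible sequence $h$ of old outcomes before $X$. Because of the trembles, $h$ remains possible when all the $\rho_i$ equal any prescribed key $\kappa$, together with any $j$ allowed by that key. All differences are then 0, so the report depends only on $j$. We claim that it is truthful when $\kappa=0$ and $j=0$.

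For Rule 2, $h$ determines $z$. Let $(\hat z,\hat j)$ be the report at $j=0$. Some surjection has $\kappa(0)=\kappa(\hat j)=z$, and $j=0$ is possible under it. Hence $\hat z=z$.

For Rules 1 and 3, write $\hat z=x(j)$ and $z=z(\kappa)$, allowing for the possibility that $Y$ sees the key. Suppose that $x$ is not constant. Then there are distinct $j_1,\dots,j_s$ with $x(j_i)\ne i$. This follows from Hall's theorem, since each index admits some element of $J$, and any two indices together admit all of $J$. Under a key with $\kappa(j_i)=i$ for all $i$, a penalty is possible whatever $z(\kappa)$ may be. Therefore $x$ is constant. The key 0 gives $x(z(0))=z(0)$, and so $x(0)=z(0)$. This proves the claim.

Thus, if the penalty has probability zero, the new play follows the projected old play whenever all $\rho_i$ and $j$ are 0 and there is no audit. The inspector loses at most $(2m+4)\epsilon$, including (b).

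Only finitely many pairs of pure strategies are involved. We may therefore choose $\Lambda$ so that the expected penalty is at least 1 whenever it is positive. The same bound then holds for all pairs, and (E) follows for small $\epsilon$.

#### 6.3 Removing the Relays

We remove the exception at the relays one at a time, beginning with the latest. Let $D$ be the latest relay which still has it, and let $r$ be the number of later relays.

Call the registers $\rho_i$, and the copies of $\rho_0$ on the path before $D$, *secret*. The move $X$ sees no secret register. Since the path is shortest, a later relay sees no node of $K(X,U)$, and no earlier node of the path except its predecessor. Hence it sees no secret register either.

Make the preparations of section 6.1 with two changes. The seed entries of the present key line do not tremble. The key read by $D$ does tremble, being replaced with small probability by a uniform key.

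Number the keys $1,\dots,n$, and extend the game as follows.

(i) $D$ gets an entry $\hat k$, which replaces the key read from its predecessor.

(ii) With probability $\epsilon2^{-\hat k}$, a new register at $D$ displays $\hat k$ without any tremble. Otherwise it displays 0.

(iii) This register is passed along the path to $Z$. Each later relay gets an entry for this purpose, which is displayed with probability $\epsilon$ and is otherwise replaced by 0. The other nodes copy the register.

(iv) $X$ may *claim* a key or abstain. With probability $\epsilon$ a claim is sent to $U$; otherwise this register is 0.

The random events in (ii)–(iv) will be called *transmissions*. The reporter receives the additional payoff $\sum_{i=0}^n\Lambda_i\Psi_i$, where
$$\Psi_0=-\mathbf 1\{U\text{ receives a claim other than }\kappa\},$$
$$\Psi_k=\mathbf 1\{\kappa=k\}\left(\mathbf 1\{U\text{ receives the claim }k\}-\epsilon^{r+2}2^{-k}\right).$$
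The weights are chosen below.

*The inspector's extension.* He ignores the new registers. With probability $1-\epsilon$ he follows his old strategy, and otherwise he chooses uniformly among his old faithful pure strategies.

Fix a pure strategy of the reporter. Let a *context* $h$ consist of the differences and all old non-secret registers before $X$. Secret registers affect the context only through the differences and through choices or readings which tremble. Hence every possible context occurs with every key, and with any pattern of transmissions, against some faithful pure strategy of the inspector. The choice at $D$ is a function $\hat k(h,k)$.

Suppose that $\Psi_0$ has expectation zero against all these faithful strategies. If a transmission in (ii) or (iii) fails, the view at $X$ is possible under every key, so $X$ must abstain. If all succeed, its response is a function $g(h,\hat k)$, and $g(h,\hat k(h,k))$ is either $k$ or abstention.

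Suppose inductively that $\hat k(h,l)=g(h,l)=l$ for every possible $h$ and every $l<k$. Then $\hat k(h,k)\ge k$, since a smaller value would cause a false claim. It follows from (ii) that $\Psi_k$ has nonpositive expectation against every one of the faithful strategies. Its expectation vanishes against all of them only if
$$\hat k(h,k)=g(h,k)=k\quad\text{for every possible }h.$$

There are consequently two cases.

(a) All the expectations vanish. Then $D$ reports the true key, and the play follows the projected old play unless a transmission occurs.

(b) There is a first $i$ for which they do not all vanish. The expectations of $\Psi_i$ are then all nonpositive. Against the inspector's extension, the expectation is at most $-\gamma$, where by finiteness $\gamma>0$ can be chosen independently of both strategies.

Choose $\Lambda_n,\dots,\Lambda_0$ in turn so that $\gamma\Lambda_i\ge1+\sum_{l>i}\Lambda_l$. In case (b), the reporter's additional payoff has expectation at most $-1$. In either case the inspector loses at most $(r+3)\epsilon$.

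*The reporter's extension.* He keeps his old choices, reports the key at $D$, forwards the new register, and claims exactly what he receives. The old part of his return falls by at most $(r+2)\epsilon$.

If $\kappa$ is replaced by the key shown to $D$, every $\Psi_i$ has expectation zero. These two keys differ only when the inspector's entries on the key line disagree. Raise the fines on that line by $2\sum_i\Lambda_i$ to cover this event. This does not affect a faithful inspector.

Thus (E) holds for small $\epsilon$. The key line and the part of the path before $D$ are intact, so the argument can be repeated at the preceding relay. When all relays have been treated, we have a witness which is an $(F,L)$-game. ∎
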